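\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amsthm,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}

\newcommand{\gSCR}{{\rm gSCR}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\YL}{Y^{\rm L}}
\newcommand{\YM}{Y^{\rm M}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Gain and Phase on Average: Topology-Independent Stability Guarantees for Fleets of Small Grid-Forming and Grid-Following Converters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that decentralized gain and phase conditions need only hold, with a margin, for the capacity-weighted average of a fleet of small converters, provided that the grid-forming (GFM) and grid-following (GFL) units are suitably placed. We consider networks with an infinite bus and an identical R/X ratio, and open-loop stable units that share one GFM model and one GFL model. Let $\delta$ be the reciprocal of the smallest short-circuit ratio (SCR) of an individual unit. For every topology and GFM share, a simple switching rule yields a placement under which the hybrid system has as many unstable poles as the system of averaged converters, whenever the latter has a frequency-wise margin of order $\delta$. The placement is independent of the controllers and the operating point, the required margin is independent of network size and topology, and the order $\delta$ is optimal. For admittances that do not depend on the operating point, this determines exactly which GFM shares suffice in the worst case: a share can be placed with a uniform decay rate on all networks with generalized SCR at least $\gamma$ and sufficiently small $\delta$ if and only if one averaged converter is stable at every SCR of at least $\gamma$. We also give a sufficient condition for arbitrarily heterogeneous converters and unequal R/X ratios, and a finite-horizon error bound for smooth nonlinear models.
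\end{abstract}

\begin{IEEEkeywords}
Converter placement, decentralized stability conditions, generalized short-circuit ratio, grid-following control, grid-forming control, maximum principle.
\end{IEEEkeywords}

\section{Introduction}

Converter-dominated power systems will contain both grid-following (GFL) and grid-forming (GFM) converters. A main reason to install GFM converters is to stabilize GFL converters in grids that would otherwise be too weak for them. Planners therefore need to know how much GFM capacity is required, where to put it, and how to certify the result without a full closed-loop model.

For homogeneous converters, the system decouples into single-converter systems, and the weakest of their grids is described by the generalized short-circuit ratio (gSCR)~\cite{dong}. Huang \textit{et al.}~\cite{huang} gave decentralized conditions for heterogeneous converters: at each frequency, either all converters have a small gain or all have suitable phases. Davis--Wielandt shells and scaled relative graphs have since refined these conditions~\cite{dw,srg}. Such tests are governed by the worst converter. If each device is tested separately against the gSCR, then passing the test also certifies the system in which every device is a GFL converter. The support of GFM converters is thus invisible, a limitation also noted in~\cite{interop,luo}.

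Existing remedies give up some generality or use more network information. One can merge the GFM dynamics into an equivalent network~\cite[Sec.~V]{huang}, bound that network through local indices~\cite{luo}, or solve a network-dependent quadratic constraint~\cite{cifelli}. These methods examine a given placement using the full network matrix. The capacity rule of~\cite{xin} needs only the gSCR, but it assumes the same GFM ratio at every plant and replaces the GFM dynamics by a reactance. When each bus must take one mode, placement has been addressed by a greedy heuristic~\cite{yang}. These works do not determine which GFM share is enough on arbitrary topologies with the full converter dynamics.

This paper answers that question for fleets of small units, meaning that each unit \textit{on its own} sees a short-circuit ratio (SCR) of at least $1/\delta$ with $\delta$ small. The grid may still be weak for the fleet as a whole. We call the capacity-weighted average of the GFM and GFL admittances the \textit{blended converter}. For an identical R/X ratio and two common, open-loop stable converter models, we prove the following.
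\begin{enumerate}[i)]
\item Every network has a placement under which the hybrid and blended systems have equally many unstable poles, provided that the blended system has a margin of order $\delta$ (Theorem~\ref{thm:main}). One placement serves all controllers and operating points. The order $\delta$ cannot be improved by any other placement with the same share.
\item If the admittances are independent of the operating point, a single-converter test is necessary and sufficient for a GFM share to achieve a uniform decay rate on all networks of a given strength with small enough units (Theorem~\ref{thm:iff}).
\end{enumerate}
The placement minimizes an electrostatic energy and is analyzed by the maximum principle, a classical combination in potential theory~\cite{saff}. A related local search is used in halftoning~\cite{dbs}. The resulting potential acts as a corrector in the sense of homogenization~\cite{blp}, and the order $\delta$ comes from a duality argument of Aubin--Nitsche type~\cite{ciarlet}. All the estimates that we need are proved here.

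Section~II sets up the model and Section~III constructs the placement. Section~IV gives the stability conditions and Section~V the required GFM capacity. Section~VI treats nonlinear transients, Section~VII compares with earlier approaches, and Section~VIII concludes.

\textit{Notation:} We write $|\cdot|$ for the Euclidean norm, $A^*$ for the conjugate transpose, $\He(A)=(A+A^*)/2$, and $\overline\sigma(A)$, $\underline\sigma(A)$ for the extreme singular values. The all-ones vector is $\mathbf 1$, and $\mathcal{RH}_\infty$ is the set of real rational proper stable transfer matrices. An $N\times N$ matrix acts on $(\mathbb C^2)^N$ through its Kronecker product with $I_2$, which is not displayed.

\section{Modeling of Hybrid Multi-Converter Systems}\label{sec:model}

We use the model of~\cite{huang} with an identical R/X ratio $\epsilon$. After Kron reduction, the network is a connected graph on the nodes $0,1,\dots,N$ with susceptances $w_{ik}=w_{ki}\ge0$. Node~$0$ is the infinite bus, and bus $i\ge1$ hosts a device of capacity $S_i>0$. For a function $u$ on the nodes, let
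\[
(\Lap u)_i=\sum_{k=0}^N w_{ik}(u_i-u_k).
\]
Deleting row and column $0$ of $\Lap$ gives the grounded Laplacian $B\succ0$. We set $S={\rm diag}(S_i)$, $Z=B^{-1}$, and $H=S^{-1}B$. The smallest eigenvalue of $H$ is the gSCR.

For $u,v\in(\mathbb C^2)^N$ we put $u_0=v_0=0$ and use the inner product $\langle v,u\rangle=\sum_i S_iv_i^*u_i$, with norm $\|\cdot\|$. Then $H$ is self-adjoint, and
\begin{equation}\label{eq:energy}
\sum_{i,k=0}^N w_{ik}|u_i-u_k|^2=2\langle u,Hu\rangle .
\end{equation}

Let $Y_i(s)$ be the $2\times2$ per-unit admittance of device $i$ in the global $dq$ frame, multiplied on the right by
\[
F_\epsilon^{-1}(s)=\begin{bmatrix}s/\omega_0+\epsilon&-1\\1&s/\omega_0+\epsilon\end{bmatrix},
\]
where $\omega_0$ is the nominal frequency. As in~\cite{huang}, we assume $Y_i\in\mathcal{RH}_\infty$. With $Y={\rm diag}(Y_i)$, the closed-loop poles in any right half-plane free of open-loop poles are the zeros of $\det(H+Y(s))$. The system is stable if this determinant has no zero in $\re s\ge0$ or at infinity.

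\subsection{Placements and the blended system}

Let $\cA\subseteq\{1,\dots,N\}$ be the nonempty set of \textit{units} whose control mode is to be chosen. The remaining devices, such as synchronous generators, are fixed and may be arbitrarily large. Define
\[
\delta=\max_{i\in\cA}S_iZ_{ii},\quad S_\cA=\sum_{i\in\cA}S_i,\quad S_{\max}=\max_{i\in\cA}S_i .
\]
The number $1/(S_iZ_{ii})$ is the SCR of unit $i$ alone.

A \textit{placement} is the set $\cM\subseteq\cA$ of GFM units. Let $U_i\in\mathbb C$ be the steady-state voltage of node $i$ in the resulting \textit{hybrid system}. Units in the same mode share their design and per-unit set-points, so that $Y_i=\YM(s;U_i)$ on $\cM$ and $Y_i=\YL(s;U_i)$ on $\cA\setminus\cM$. The argument $U_i$ accounts for both the voltage magnitude and the rotation into the global frame.

For a target GFM share $p\in(0,1)$, the \textit{blended system} has the same network and the devices $\bar Y={\rm diag}(\bar Y_i)$, where
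\[
\bar Y_i(s)=p\,\YM(s;U_i)+(1-p)\,\YL(s;U_i),\quad i\in\cA,
\]
and $\bar Y_i=Y_i$ otherwise. Both modes are assumed to lie in $\mathcal{RH}_\infty$ at every $U_i$, $i\in\cA$. Let $\xi_i=1-p$ on $\cM$, $\xi_i=-p$ on $\cA\setminus\cM$, and $\xi_i=0$ elsewhere. With $D=\YM-\YL$,
\begin{equation}\label{eq:V}
V(s):=Y(s)-\bar Y(s)={\rm diag}\big(\xi_iD(s;U_i)\big).
\end{equation}
Note that $V$ does not become small as $\delta\to0$.

\subsection{Operating points}

We allow every operating point with
\begin{equation}\label{eq:op}
|U_i|\le U_{\max}\ \ (i\ge0),\qquad |(\Lap U)_i|\le\rho S_i\ \ (i\ge1).
\end{equation}
Since $(\Lap U)_i$ is $\epsilon+j$ times the injected current, the second bound is a per-unit current limit. Angle differences are not restricted.

For each $\omega\in[0,\infty]$, we assume that $U\mapsto D(j\omega;U)$ is twice continuously differentiable on the disc $|U|\le U_{\max}$, viewed as a subset of $\mathbb R^2$. Let $c_0(\omega)$, $c_1(\omega)$, and $c_2(\omega)$ bound the operator norms of this map and of its first and second derivatives. Only the values at the actual voltages enter~\eqref{eq:V}, so any smooth extension outside the admissible voltage band may be used.

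We call the model \textit{aligned} if $\YL$ and $\YM$ do not depend on $U$, which is the usual simplification in gSCR analysis. In that case $c_1=c_2=0$.

\section{Balanced Placement of GFM Converters}

Define the \textit{potential} and the \textit{imbalance} of a placement by
\[
\psi=ZS\xi,\quad\psi_0=0,\qquad \eta=\max_{0\le i\le N}\psi_i-\min_{0\le i\le N}\psi_i .
\]
Up to a constant factor, $\psi$ is the voltage profile that the test currents $S_i\xi_i$ produce in the network. Starting from any placement, let the units apply the following rule one at a time, updating $\psi$ after each switch:
\begin{equation}\label{eq:rule}
\begin{aligned}
&\text{a GFL unit with }\psi_i<-S_iZ_{ii}\text{ becomes GFM},\\
&\text{a GFM unit with }\psi_i>0\text{ becomes GFL}.
\end{aligned}
\end{equation}
This is a planning procedure, and it involves no converter model.

\begin{lemma}[Balanced placement]\label{lem:place}
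For every network, every $\cA$, and every $p\in(0,1)$, the following hold.
\begin{enumerate}[i)]
\item Rule~\eqref{eq:rule} terminates. The final placement has GFM capacity at most $pS_\cA$ and satisfies $-\delta\le\psi_i\le0$ at all nodes. In particular, $\eta\le\delta$.
\item There is a placement with $\eta\le2\delta$ whose GFM capacity lies in $[pS_\cA-2S_{\max},\,pS_\cA]$. We call such a placement \textbf{balanced}.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:place}.
\end{proof}

The placement in ii) comes from the same rule, run with one virtual line added to the network. The next lemma shows that a small imbalance makes the two modes average out against all voltage perturbations that are produced by moderate currents.

\begin{lemma}[Averaging inequality]\label{lem:avg}
Fix $\omega$ and $\Lambda>0$. Let $b=2U_{\max}(\rho+\Lambda U_{\max})$ and
\begin{equation}\label{eq:kappa}
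\kappa=2\Lambda c_0+\Big(\frac\rho2+\sqrt{2\Lambda b}\Big)c_1+\frac b4c_2 .
\end{equation}
If $\|u\|,\|v\|\le1$ and $\|Hu\|,\|Hv\|\le\Lambda$, then
\[
|\langle v,V(j\omega)u\rangle|\le\eta\kappa .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:avg}.
\end{proof}

\section{Stability Conditions on the Fleet Average}

\subsection{Equivalence of the hybrid and blended systems}

Let $G(\omega)$ bound the gains of all fixed devices and of both modes at every unit. We call $m(\omega)>0$ a \textit{margin} of the blended system if
\[
\|(H+\bar Y(j\omega))u\|\ge m(\omega)\|u\|\quad\text{for all }u .
\]
An unstable blended system can also have a margin in this sense. Let $\kappa(\omega)$ be given by~\eqref{eq:kappa} with $\Lambda=G(\omega)+m(\omega)$. This expression involves neither $N$ nor the topology.

\begin{theorem}[Hybrid and blended systems]\label{thm:main}
In the setting of Section~\ref{sec:model}, suppose that the blended system has a margin with
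\begin{equation}\label{eq:cond}
\eta\,\kappa(\omega)<m(\omega)\quad\text{for all }\omega\in[0,\infty].
\end{equation}
Then the hybrid system is well posed, has no pole on the imaginary axis, and has the same number of poles in $\re s>0$ as the blended system. In particular, it is stable if and only if the blended system is stable.

Hence every network has a balanced placement, chosen independently of the controllers and the operating point, for which these conclusions hold whenever $2\delta\kappa(\omega)<m(\omega)$ for all $\omega\in[0,\infty]$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

In the aligned model, \eqref{eq:cond} reads
\begin{equation}\label{eq:aligned}
2\eta\,\overline\sigma(\YM-\YL)\,(G+m)<m .
\end{equation}
If in addition all devices are units, diagonalizing $H$ shows that we may take $m=\inf_{\lambda\ge\gSCR}\underline\sigma(\lambda I_2+\bar Y_1(j\omega))$ when this is positive. This is a single-converter computation. For general operating points, the conditions of~\cite{huang} supply a margin.

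\begin{corollary}[Gain and phase of the blended converter]\label{cor:gp}
The hybrid system is stable if for each $\omega\in[0,\infty]$ there is an $m>0$ with $\eta\kappa<m$ such that \textbf{either}
\begin{enumerate}[i)]
\item the \textbf{gain} condition $\max_i\overline\sigma(\bar Y_i(j\omega))\le\gSCR-m$ holds, \textbf{or}
\item the \textbf{phase} condition holds: for some $\alpha$ with $\gSCR\cos\alpha\ge m$, we have $\He(e^{-j\alpha}\bar Y_i(j\omega))\succeq0$ for all $i$.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Both tests are invariant under rotation of the frame. It is therefore enough to test the fixed devices and one blended converter over the admissible voltage magnitudes. Neither mode has to pass on its own.

More than two converter types can be handled by applying Lemma~\ref{lem:place} repeatedly. Step $l$ selects the units of type $l$ among those still unassigned, with share $p_l/(p_l+p_{l+1}+\cdots)$. It replaces the blend of the types $l,l+1,\dots$ by either type $l$ or the blend of the later types, and so contributes one term of the form~\eqref{eq:V}. These terms add up to $Y-\bar Y$. The proof of Theorem~\ref{thm:main} then applies with $\sum_l\eta_l\kappa_l$ in place of $\eta\kappa$.

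\begin{example}[A fleet that fails every device-wise test]\label{ex:toy}
Let all devices be units, with the idealized models
\[
\YL(s)=-\frac a{1+s}I_2,\qquad \YM(s)=yI_2,
\]
where $a,y>0$ and $\gamma_{\rm c}:=(1-p)a-py>0$. The all-GFL system is unstable for $\gSCR<a$, so no test of individual devices against the gSCR can succeed there. The blended system is stable for $\gSCR>\gamma_{\rm c}$, with margin $\gSCR-\gamma_{\rm c}$.

Take $a=2$, $y=5$, $p=0.15$, and $\gSCR\ge1.3$. Then $m=0.35$ is a margin, $G=5$, and $c_0=7$, so~\eqref{eq:aligned} holds if $\eta\le1/215$. By Lemma~\ref{lem:place}~i), at most $15\%$ GFM capacity stabilizes \textit{every} such network in which each unit has an SCR of at least $215$. An example is a fleet of 5~MVA units at buses with fault levels above 1075~MVA.
\end{example}

\subsection{Heterogeneous converters and R/X ratios}

If each converter reports a scalar index, the common models can be dropped at the price of a condition that is only sufficient. In this subsection all devices are units, and the $Y_i\in\mathcal{RH}_\infty$ are arbitrary. The lines may have different R/X ratios $\epsilon_{ik}$. Let $Y_{\rm net}(s)$ be the reduced network admittance, multiplied on the right by $I_N\otimes F_\epsilon^{-1}(s)$ for a reference ratio $\epsilon$. Assume $Y_{\rm net},Y_{\rm net}^{-1}\in\mathcal{RH}_\infty$. The quantities $B$, gSCR, and $\eta$ are still computed from the line susceptances, so Lemma~\ref{lem:place} applies unchanged.

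\begin{proposition}[Averaged indices]\label{prop:index}
The hybrid system is stable if for each $\omega\in[0,\infty]$ there are $z\in\mathbb C$ and $a_{\rm L},a_{\rm M}\in\mathbb R$ such that
\begin{enumerate}[i)]
\item $\He(zY_{\rm net}(j\omega))\succeq B$;
\item $\He(zY_i(j\omega))\succeq a_{\rm M}I_2$ on $\cM$, and $\He(zY_i(j\omega))\succeq a_{\rm L}I_2$ elsewhere;
\item the number $m=\gSCR+pa_{\rm M}+(1-p)a_{\rm L}$ satisfies
\[
m>2\eta\,|a_{\rm M}-a_{\rm L}|\,\big(m+\max\{|a_{\rm L}|,|a_{\rm M}|\}\big).
\]
\end{enumerate}
Condition i) holds for an RL network if every line satisfies $\He(zF_{\epsilon_{ik}}(j\omega)F_\epsilon^{-1}(j\omega))\succeq I_2$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For an identical R/X ratio, i) holds whenever $\re z=1$. The case $a_{\rm L}=a_{\rm M}$ then contains~\cite[Cor.~IV.2]{huang}: its gain condition corresponds to $z=1$ and its phase condition to $z=e^{-j\alpha}/\cos\alpha$. With $a_{\rm M}>a_{\rm L}$, the surplus of the GFM units offsets the deficit of the GFL units in proportion to capacity, up to a loss of order $\eta$.

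\section{Required GFM Capacity}

In this section all devices are units and the R/X ratio is identical. We say that a placement \textit{has share $p$} if its GFM capacity is within $2S_{\max}$ of $pS_\cA$. We say that a system \textit{has decay rate $\zeta$} if it has no pole in $\re s\ge-\zeta$.

\begin{theorem}[Exact single-converter test]\label{thm:iff}
Consider the aligned model with $\He(\YL(\infty))\succeq0$ and $\He(\YM(\infty))\succeq0$, as holds for converters with a grid-side inductor. For $\gamma>0$ and $p\in(0,1)$, the following are equivalent.
\begin{enumerate}[a)]
\item The blended converter is stable at every SCR $\lambda\ge\gamma$, i.e., $\lambda I_2+p\YM(s)+(1-p)\YL(s)$ is invertible for all $\lambda\ge\gamma$ and $\re s\ge0$.
\item There are $\delta_0,\zeta>0$ such that, on every network with $\gSCR\ge\gamma$ and $\delta\le\delta_0$, every balanced placement has decay rate $\zeta$.
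\item There are $\delta_0,\zeta>0$ such that every network with $\gSCR\ge\gamma$ and $\delta\le\delta_0$ admits some placement with share $p$ and decay rate $\zeta$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:iff}.
\end{proof}

The theorem concerns a guarantee for all networks of a given strength, and a particular network may need less GFM capacity. For such a guarantee, c) allows placements that are tailored to the controllers, and b) shows that tailoring gains nothing as $\delta\to0$. The next result shows that tailoring does not improve the order of the error either.

\begin{proposition}[The order $\delta$ is optimal]\label{prop:sharp}
Consider the models of Example~\ref{ex:toy}, and let $0<c<p(1-p)(a+y)^2$. There are networks with arbitrarily small $\delta$ on which the blended system is stable with margin $c\delta$, while every placement with share $p$ is unstable.
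\end{proposition}
\begin{proof}
See Appendix~\ref{app:iff}.
\end{proof}

For the voltage-source model of~\cite{xin}, namely $\YM=X^{-1}I_2$ with $X>0$, rule~\eqref{eq:rule} also gives a sharp bound that does not need small units. Let $P_\cM$ be the diagonal indicator matrix of $\cM$. By the Schur complement, the gSCR of the equivalent network seen by the GFL units is
\[
\gSCR_{\rm eq}=\sup\{\lambda: B+X^{-1}SP_\cM\succeq\lambda S(I-P_\cM)\}.
\]

\begin{proposition}[Strength of the equivalent network]\label{prop:static}
On every network, the placement of Lemma~\ref{lem:place}~i) achieves
\[
\gSCR_{\rm eq}\ge\frac p{\delta+(1-p)X}.
\]
No larger function of $p$, $\delta$, and $X$ can be guaranteed on all networks with GFM capacity at most $pS_\cA$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:iff}.
\end{proof}

\section{Large-Signal Transients}

The same placement also controls nonlinear transients at every bus. Let all devices be units. A unit in mode $\mu\in\{{\rm L},{\rm M}\}$ obeys $\dot x_i=f_\mu(x_i,U_i(t))$. It has an internal voltage $e_\mu(x_i)$ behind a grid-side branch with per-unit reactance $X$ and R/X ratio $\epsilon$. Applying $\omega_0^{-1}\frac{d}{dt}+\epsilon+j$ to Kirchhoff's current law gives
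\begin{equation}\label{eq:nl}
(\Lap U(t))_i=S_i\big(E_i(t)-U_i(t)\big)/X,\quad i\ge1,
\end{equation}
where $E_i=e_{\mu(i)}(x_i)$ and $\mu(i)$ is the mode of unit $i$. The infinite-bus voltage $U_0(t)$ is piecewise continuous and bounded by $U_{\max}$, so sags and phase jumps are allowed.

In the blended system, bus $i$ carries two states $\bar x_i^{\rm L}$ and $\bar x_i^{\rm M}$, both driven by its voltage $\bar U_i(t)$. These voltages satisfy~\eqref{eq:nl} with the same $U_0(t)$ and with $\bar E_i=pe_{\rm M}(\bar x_i^{\rm M})+(1-p)e_{\rm L}(\bar x_i^{\rm L})$. In both systems, a state of mode $\mu$ at bus $i$ starts from $\chi_\mu(U_i^\circ)$, where the initial profile $U^\circ$ satisfies~\eqref{eq:op}.

\begin{proposition}[Finite-horizon transients]\label{prop:nl}
Suppose that $f_\mu$, $e_\mu$, and $\chi_\mu$ have continuous and globally bounded first and second derivatives, and that $\eta\le1$. For every $T>0$,
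\[
\max_i\sup_{0\le t\le T}\Big(|U_i-\bar U_i|+|x_i-\bar x_i^{\mu(i)}|\Big)\le C\sqrt\eta,
\]
where $C$ depends only on these maps and on $T$, $X$, $\rho$, and $U_{\max}$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:nl}.
\end{proof}

The constant $C$ does not depend on the network, not even through its gSCR. It may grow with $T$, so the proposition is not a transient stability certificate.

\section{Comparison with Existing Approaches}

The tests in~\cite{huang,luo,cifelli} that account for GFM support use the full network matrix and apply to converters of any size. On a given system they can be less conservative than our explicit bounds. Our results address a question that those tests leave open, namely whether a stabilizing placement with a given share exists on every network. Compared with~\cite{xin}, we keep the full dynamics of both modes and allow only one mode per bus.

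Averaged converters have appeared before in two forms. In gSCR analysis, a weighted equivalent device is obtained as a perturbative approximation~\cite{zhou}. In the theory of blended dynamics~\cite{lee}, from which we borrow the name, and of network coherence~\cite{min}, averaging results from strong coupling that makes all nodes move together. Theorem~\ref{thm:main} needs neither a small difference between the modes nor a spectral gap. The network may have arbitrarily many weak modes.

Placement can also be viewed as a Kadison--Singer problem, since the columns of $Z^{1/2}S^{1/2}$ that belong to units have squared norms at most $\delta$. The results of~\cite{mss,kls} give a placement with $\overline\sigma(Z^{1/2}S\,{\rm diag}(\xi)Z^{1/2})=O(\sqrt{\delta/\gSCR})$; see~\cite{jss} for polynomial-time constructions. A direct perturbation argument then requires a margin of order $\sqrt\delta$ in the aligned model. The sign pattern of the Laplacian is what allows us to reach the optimal order $\delta$ and to cover all operating points with one placement.

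\section{Conclusions}

For small units on a network with an identical R/X ratio, a placement computed from the network alone makes a hybrid fleet as stable as the fleet of blended converters, up to a margin of the optimal order $\delta$. Gain and phase requirements can then be imposed on the fleet average. In the aligned model, the GFM shares that work on all networks of a given strength with small enough units are exactly those that pass a single-converter test.

The results are analytical, and the constants have not been optimized or compared with simulations. Networks without an infinite bus, an exact test for unequal R/X ratios, and nonlinear bounds for infinite horizons remain open.

\begin{thebibliography}{99}
\bibitem{dong} W. Dong, H. Xin, D. Wu, and L. Huang, ``Small signal stability analysis of multi-infeed power electronic systems based on grid strength assessment,'' \textit{IEEE Trans. Power Syst.}, vol.~34, no.~2, 2019.
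\bibitem{huang} L. Huang, D. Wang, X. Wang, H. Xin, P. Ju, K. H. Johansson, and F. D\"orfler, ``Gain and phase: Decentralized stability conditions for power electronics-dominated power systems,'' \textit{IEEE Trans. Power Syst.}, vol.~39, no.~6, pp.~7240--7256, 2024; arXiv:2309.08037.
\bibitem{dw} L. Huang \textit{et al.}, ``Geometric decentralized stability certificate for power systems based on projecting DW shells,'' arXiv:2508.17033, 2025.
\bibitem{srg} E. Baron-Prada, A. Anta, and F. D\"orfler, ``On the impact of operating points on small-signal stability: Decentralized stability sets via scaled relative graphs,'' arXiv:2603.13922, 2026.
\bibitem{interop} L. Huang \textit{et al.}, ``Decentralized stability certificates for interoperability in power-electronics-dominated power systems,'' arXiv:2610.26527, 2026.
\bibitem{luo} L. Luo \textit{et al.}, ``Impacts of heterogeneous grid-forming devices on power system dynamics quantified by DW shells,'' arXiv:2608.21984, 2026.
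\bibitem{cifelli} D. Cifelli and A. Anta, ``Partitioned mixed small gain-phase decentralized stability criterion for power systems,'' arXiv:2608.03641, 2026.
\bibitem{xin} H. Xin \textit{et al.}, ``How many grid-forming converters do we need? A perspective from small signal stability and power grid strength,'' arXiv:2209.10465, 2022.
\bibitem{yang} C. Yang, L. Huang, H. Xin, and P. Ju, ``Placing grid-forming converters to enhance small signal stability of PLL-integrated power systems,'' arXiv:2007.03997, 2020.
\bibitem{saff} E. B. Saff and V. Totik, \textit{Logarithmic Potentials with External Fields}. Springer, 1997.
\bibitem{dbs} D. J. Lieberman and J. P. Allebach, ``A dual interpretation for direct binary search and its implications for tone reproduction and texture quality,'' \textit{IEEE Trans. Image Process.}, vol.~9, 2000.
\bibitem{blp} A. Bensoussan, J.-L. Lions, and G. Papanicolaou, \textit{Asymptotic Analysis for Periodic Structures}. North-Holland, 1978.
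\bibitem{ciarlet} P. G. Ciarlet, \textit{The Finite Element Method for Elliptic Problems}. North-Holland, 1978.
\bibitem{zhou} Y. Zhou \textit{et al.}, ``Small-signal stability assessment of heterogeneous grid-following converter power systems based on grid strength analysis,'' \textit{IEEE Trans. Power Syst.}, vol.~38, 2023.
\bibitem{lee} J. G. Lee and H. Shim, ``A tool for analysis and synthesis of heterogeneous multi-agent systems under rank-deficient coupling,'' \textit{Automatica}, vol.~117, 2020.
\bibitem{min} H. Min, R. Pates, and E. Mallada, ``A frequency domain analysis of slow coherency in networked systems,'' \textit{Automatica}, 2025.
\bibitem{mss} A. W. Marcus, D. A. Spielman, and N. Srivastava, ``Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem,'' \textit{Ann. of Math.}, vol.~182, 2015.
\bibitem{kls} R. Kyng, K. Luh, and Z. Song, ``Four deviations suffice for rank 1 matrices,'' \textit{Adv. Math.}, vol.~375, 2020.
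\bibitem{jss} A. Jadbabaie, A. Saberi, and S. Sra, ``Kadison--Singer partitions and Bilu--Linial graph signings in polynomial time,'' arXiv:2609.23855, 2026.
\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:place}}\label{app:place}

\begin{proof}
We use the following maximum principle. \textit{If $g_0=0$, $c\ge0$, and $g_i\le c$ at every bus $i\ge1$ with $(\Lap g)_i>0$, then $g\le c$ everywhere.} Indeed, if $\max g>c$, then node $0$ is not a maximizer. By connectivity, some maximizer $i$ has a neighbor with a smaller value. Then $(\Lap g)_i>0$ and $g_i>c$, a contradiction.

i) Consider the energy
\[
J(\cM)=\tfrac12(S\xi)^\top Z(S\xi)+\tfrac12\sum_{i\in\cM}S_i^2Z_{ii}.
\]
Adding $i$ to $\cM$ changes $J$ by $S_i(\psi_i+S_iZ_{ii})$, and removing $i$ changes it by $-S_i\psi_i$. Every switch in~\eqref{eq:rule} thus strictly decreases $J$. There are finitely many placements, so the rule terminates.

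At termination, $\psi_i\le0$ on $\cM$ and $-\psi_i\le\delta$ on $\cA\setminus\cM$. For $i\ge1$, the value $(\Lap\psi)_i=S_i\xi_i$ is positive only on $\cM$ and negative only on $\cA\setminus\cM$. The maximum principle for $\psi$ and for $-\psi$ gives $-\delta\le\psi\le0$. The GFM capacity minus $pS_\cA$ equals
\[
\sum_iS_i\xi_i=\mathbf 1^\top B\psi=\sum_iw_{i0}\psi_i\le0 .
\]

ii) Connect node $0$ to a new infinite bus through the reactance $X_{\rm v}=\delta/S_{\max}$, and regard node $0$ as a bus without a unit. Each $Z_{ii}$ increases by $X_{\rm v}$, so the new value of $\delta$ is at most $2\delta$. The new potential is
\[
\psi_i'=\psi_i+X_{\rm v}\sum_kS_k\xi_k,\quad i=0,\dots,N.
\]
Part i) gives a placement with $-2\delta\le\psi'\le0$. Hence $\eta\le2\delta$, and the value at $i=0$ gives $-2S_{\max}\le\sum_kS_k\xi_k\le0$.
\end{proof}

\section{Proof of Lemma~\ref{lem:avg}}\label{app:avg}

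\begin{proof}
Write $D_i=D(j\omega;U_i)$ and $r_i=v_i^*D_iu_i$ for $i=0,\dots,N$, so that $r_0=0$. Let $g$ be any real function on the nodes. Since $\Lap$ is symmetric and annihilates constants, we may subtract the midpoint of the range of $g$ to obtain
\begin{equation}\label{eq:parts}
\Big|\sum_{i=1}^N(\Lap g)_ir_i\Big|\le\frac{\max g-\min g}2\sum_{i=0}^N|(\Lap r)_i| .
\end{equation}
For $g=\psi$ the left side is $|\langle v,Vu\rangle|$. It therefore suffices to show that $\sum_i|(\Lap r)_i|\le2\kappa$.

For a pair $(i,k)$, write $\Delta u=u_k-u_i$, and similarly for $v$ and $D$. Then
\begin{equation}\label{eq:six}
\begin{aligned}
r_k-r_i={}&\Delta v^*D_iu_i+v_i^*D_i\Delta u+\Delta v^*D_i\Delta u\\
&+v_i^*\Delta D\,u_i+\Delta v^*\Delta D\,u_k+v_i^*\Delta D\,\Delta u .
\end{aligned}
\end{equation}
For each of the six terms, we multiply by $w_{ik}$, sum over $k$, take the absolute value, and sum over $i$.

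\textit{Step 1: terms without $\Delta D$.} The first term vanishes for $i=0$ and sums over $k$ to $-S_i(Hv)_i^*D_iu_i$ for $i\ge1$. It contributes at most $c_0\|Hv\|\|u\|\le\Lambda c_0$. The second term is bounded in the same way. By~\eqref{eq:energy} and the Cauchy--Schwarz inequality, the third contributes at most
\[
2c_0\langle v,Hv\rangle^{1/2}\langle u,Hu\rangle^{1/2}\le2\Lambda c_0 .
\]
These three terms total at most $4\Lambda c_0$. Taking $D_i=I_2$ and $v=u$ in~\eqref{eq:parts}, we get in particular
\begin{equation}\label{eq:scalar}
\Big|\sum_{i=1}^N(\Lap g)_i|u_i|^2\Big|\le2\Lambda(\max g-\min g).
\end{equation}

\textit{Step 2: variation of the operating point.} Let $\Gamma_i(U)=\sum_kw_{ik}|U_i-U_k|^2$. Expanding the square gives
\begin{equation}\label{eq:gamma}
\Gamma_i(U)=2\re\big(U_i^*(\Lap U)_i\big)-(\Lap|U|^2)_i .
\end{equation}
By~\eqref{eq:op}, and by~\eqref{eq:scalar} with $g=|U|^2$,
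\begin{equation}\label{eq:b}
\sum_i\Gamma_i(U)|u_i|^2\le2U_{\max}\rho+2\Lambda U_{\max}^2=b .
\end{equation}
The same bound holds for $v$.

\textit{Step 3: terms with $\Delta D$.} In the Taylor expansion of $\sum_kw_{ik}\Delta D$ at $U_i$, the linear part is the derivative of $D$ applied to $-(\Lap U)_i$. Hence, for $i\ge1$,
\[
\overline\sigma\Big(\sum_kw_{ik}\Delta D\Big)\le c_1\rho S_i+\tfrac12c_2\Gamma_i(U).
\]
The fourth term of~\eqref{eq:six} vanishes for $i=0$, so by~\eqref{eq:b} it contributes at most $c_1\rho+c_2b/2$. Since $\overline\sigma(\Delta D)\le c_1|U_k-U_i|$, the fifth contributes at most
\[
c_1\Big(\sum_{i,k}w_{ik}|\Delta v|^2\Big)^{1/2}\Big(\sum_k\Gamma_k(U)|u_k|^2\Big)^{1/2}\le c_1\sqrt{2\Lambda b}.
\]
The sixth has the same bound, with $u$ and $v$ exchanged. The six bounds add up to $2\kappa$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main}, Corollary~\ref{cor:gp}, and Proposition~\ref{prop:index}}\label{app:main}

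\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\omega$ and omit it. We claim that
\begin{equation}\label{eq:claim}
H+\bar Y+\tau V\text{ is invertible for all }\tau\in[0,1].
\end{equation}
Suppose that $(H+\bar Y+\tau V)u=0$ with $\|u\|=1$. Each block of $\bar Y+\tau V$ is a fixed device or a convex combination of the two modes. Hence $\|Hu\|\le G\le\Lambda$.

The adjoint of $H+\bar Y$ is $H+\bar Y^*$, and its inverse has norm at most $1/m$. Let $v$ solve $(H+\bar Y^*)v=mu$. Then $\|v\|\le1$ and $\|Hv\|\le m+G=\Lambda$. Lemma~\ref{lem:avg} gives
\[
m=\langle v,(H+\bar Y)u\rangle=\tau|\langle v,Vu\rangle|\le\eta\kappa<m .
\]
This contradiction proves~\eqref{eq:claim}. The argument uses only the values of the matrices at one point, so it also applies at any other $s$ where the same bounds hold.

The function $\det(H+\bar Y(s)+\tau V(s))$ is analytic on the closed right half-plane including infinity, and is continuous in $\tau$. By~\eqref{eq:claim} and conjugate symmetry, it has no zero on the boundary. By the argument principle, its number of zeros in $\re s>0$ is the same at $\tau=0$ and $\tau=1$. The last assertion follows from Lemma~\ref{lem:place}~ii).
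\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gp}]
Let $\tau\in[0,1]$ and $\|u\|=1$. Under i), the triangle inequality gives $\|(H+\tau\bar Y)u\|\ge m$. Under ii), the same bound follows from
\[
\re\big(e^{-j\alpha}\langle u,(H+\tau\bar Y)u\rangle\big)\ge\gSCR\cos\alpha\ge m .
\]
Thus $m$ is a margin. The argument principle along $\tau$ shows that the blended system is stable, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:index}]
Fix $\omega$, and let $A$ be diagonal with entries $a_{\rm M}$ on $\cM$ and $a_{\rm L}$ elsewhere. The last factor in iii) is at least the gSCR, so iii) implies $m>0$. Apply~\eqref{eq:claim} to the constant modes $a_{\rm M}I_2$ and $a_{\rm L}I_2$, for which $m$ is a margin and iii) is~\eqref{eq:aligned}. The matrices in~\eqref{eq:claim} are then self-adjoint and invertible, and positive definite at $\tau=0$. They remain so at $\tau=1$, which means $B+SA\succ0$.

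By i) and ii), for all $\tau\in[0,1]$,
\[
\He\big(z(Y_{\rm net}+\tau SY)\big)\succeq(1-\tau)B+\tau(B+SA)\succ0 .
\]
Hence $\det(I+\tau Y_{\rm net}^{-1}SY)$ never vanishes on the extended imaginary axis. Stability follows from the argument principle.

For the last assertion, extend given voltages $u$ to the interior nodes so that no current is injected there. Then $\re(zu^*Y_{\rm net}u)$ is the sum of the corresponding forms of the lines. By hypothesis, this sum is at least the Laplacian energy of the extension. The least such energy over all extensions is $u^*Bu$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:iff} and Propositions~\ref{prop:sharp} and~\ref{prop:static}}\label{app:iff}

The converse statements all use a star network. It has $N$ units of capacity $1/N$, each joined to a hub by the reactance $Nd$. The hub is joined to the infinite bus by the reactance $X_0$. Eliminating the hub gives $ZS=dI+(X_0/N)\mathbf 1\mathbf 1^\top$, so
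\[
\gSCR=\frac1{X_0+d},\qquad\delta=d+\frac{X_0}N .
\]
Let $q$ be the fraction of GFM units, and put $Y_d^\mu=Y^\mu(I_2+dY^\mu)^{-1}$ for $\mu\in\{{\rm L},{\rm M}\}$. The matrix determinant lemma gives
\begin{equation}\label{eq:star}
\begin{aligned}
\det(I+ZSY)&=\Phi(s)\prod_i\det(I_2+dY_i),\\
\Phi(s)&=\det\big(I_2+X_0[qY_d^{\rm M}+(1-q)Y_d^{\rm L}]\big).
\end{aligned}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Write $Y^p=p\YM+(1-p)\YL$. Choose $\zeta_1,G>0$ such that both modes are analytic with gain at most $G$ on $\re s\ge-\zeta_1$.

a)$\Rightarrow$b). For $\lambda\ge G+1$, we have $\underline\sigma(\lambda I_2+Y^p(s))\ge1$ on this half-plane. The same function is continuous and positive on the compact set where $\gamma\le\lambda\le\gamma+G+1$ and $s$ lies in the closed right half-plane including infinity. Positivity at infinity follows from $\He(Y^p(\infty))\succeq0$. By uniform continuity, there are $m>0$ and $\zeta\in(0,\zeta_1]$ with
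\[
\underline\sigma(\lambda I_2+Y^p(s))\ge m\quad\text{for }\lambda\ge\gamma,\ \re s\ge-\zeta .
\]
Diagonalizing $H$ gives $\|(H+\bar Y(s))u\|\ge m\|u\|$ at these $s$ whenever $\gSCR\ge\gamma$. For a balanced placement, $\eta\le2\delta$ and $c_0=2G$ give $\eta\kappa\le8\delta G(G+m)$. Choose $0<\delta_0<m/(8G(G+m))$. Then~\eqref{eq:claim} shows that $H+Y(s)$ is invertible throughout $\re s\ge-\zeta$.

b)$\Rightarrow$c) follows from Lemma~\ref{lem:place}~ii).

c)$\Rightarrow$a). We may assume $\zeta\le\zeta_1$. Fix $\lambda\ge\gamma$, and take the star with $d=1/N$ and $X_0=1/\lambda-d$. Its gSCR is $\lambda$, and $\delta\to0$ as $N\to\infty$. For large $N$, c) gives a placement with $|q-p|\le2/N$ for which $\Phi$ is analytic and has no zero in $\re s>-\zeta$. On this half-plane, $\Phi$ converges uniformly to $\det(I_2+Y^p(s)/\lambda)$. The limit is nonzero at infinity. By Hurwitz's theorem it has no zero in $\re s>-\zeta$, which proves a).
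\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Choose $c'$ with $c<c'<p(1-p)(a+y)^2$. For small $d$, take the star with $N\ge d^{-2}$ and gSCR $\lambda=\gamma_{\rm c}+c'd$. Then $\delta=d+O(d^2)$, so the blended system is stable with margin $c'd\ge c\delta$. Every placement with share $p$ has $q=p+O(d^2)$.

In~\eqref{eq:star}, we have $\Phi(s)=X_0^2h(s)^2$ with
\[
h(s)=\frac\lambda{1-d\lambda}+\frac{qy}{1+dy}-\frac{(1-q)a}{1+s-da}.
\]
Expanding in $d$ gives
\begin{align*}
h(0)&=d\big[c'+\gamma_{\rm c}^2-py^2-(1-p)a^2\big]+O(d^2)\\
&=d\big[c'-p(1-p)(a+y)^2\big]+O(d^2)<0 .
\end{align*}
Since $h$ is continuous on $[0,\infty)$ and $h(\infty)>0$, the hybrid system has a positive real pole.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:static}]
Let $\lambda=p/(\delta+(1-p)X)$ and
\[
Q=B+X^{-1}SP_\cM-\lambda S(I-P_\cM).
\]
Put $g_i=(1-p)X-\psi_i$ for $i\ge1$. Lemma~\ref{lem:place}~i) gives $(1-p)X\le g_i\le p/\lambda$. Since $B\mathbf 1\ge0$, we have $Bg\ge-S\xi$ entrywise. On $\cM$, this yields $(Qg)_i\ge S_i(g_i/X-(1-p))\ge0$. Elsewhere it yields $(Qg)_i\ge S_i(p-\lambda g_i)\ge0$. For every $u\in\mathbb R^N$,
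\[
u^\top Qu=\sum_i\frac{(Qg)_i}{g_i}u_i^2+\sum_{1\le i<k}w_{ik}g_ig_k\Big(\frac{u_i}{g_i}-\frac{u_k}{g_k}\Big)^2\ge0 ,
\]
which proves the bound.

On the star, the GFM units tie the hub to ground through the susceptance $q/(d+X)$. Therefore
\[
\frac1{\gSCR_{\rm eq}}=d+\frac{1-q}{1/X_0+q/(d+X)} .
\]
The right side decreases in $q$, so for $q\le p$ it is at least its value at $q=p$. Take $X_0=\sqrt N$ and $d=\delta-1/\sqrt N$. As $N\to\infty$, that value tends to $(\delta+(1-p)X)/p$.
\end{proof}

\section{Proof of Proposition~\ref{prop:nl}}\label{app:nl}

\begin{proof}
Below, $C$ denotes constants with the stated dependence, and $|\cdot|_\infty$ is the maximum over the buses. The matrix $R=(B+S/X)^{-1}$ is entrywise nonnegative, being the inverse of an M-matrix. From $B\mathbf 1\ge0$ and $RB=I-RS/X$, we get
\begin{equation}\label{eq:R}
RS\mathbf 1\le X\mathbf 1,\qquad|R\Lap g|_\infty\le2|g-g_0\mathbf 1|_\infty
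\end{equation}
for every function $g$ on the nodes, where $R$ acts on the entries $1,\dots,N$.

Equation~\eqref{eq:nl} is equivalent to $U-U_0\mathbf 1=RS(E-U_0\mathbf 1)/X$. Both systems are thus differential equations that are Lipschitz in the maximum norm, uniformly over networks. By Gr\"onwall's inequality, their solutions are bounded by $C$ on $[0,T]$. In particular, $|(\Lap\bar U(t))_i|\le CS_i$ for $i\ge1$.

Regard $W_i=(U_i^\circ,\bar U_i(\cdot))$, $i=0,\dots,N$, as points of the real Hilbert space $\mathbb C\times L^2([0,T];\mathbb C)$. Then $|W_i|\le C$, and $|(\Lap W)_i|\le CS_i$ for $i\ge1$. Identity~\eqref{eq:gamma} holds in any Hilbert space. Applying it to $W$ and to $\psi$, and using~\eqref{eq:R}, $|\psi_i|\le\eta\le1$, and $|(\Lap\psi)_i|\le S_i$, we obtain
\begin{equation}\label{eq:RG}
|R\Gamma(W)|_\infty\le C,\qquad|R\Gamma(\psi)|_\infty\le C\eta .
\end{equation}

Fix $t\le T$, and let $g_i=e_{\rm M}(\bar x_i^{\rm M}(t))-e_{\rm L}(\bar x_i^{\rm L}(t))$. Then $g_i=\Psi(W_i)$ for one input-output map $\Psi$, and we set $g_0=\Psi(W_0)$. By Gr\"onwall's inequality, an increment $\Delta W$ changes each state by at most $C|\Delta W|$ on $[0,T]$, and the linearized response obeys the same bound. Their difference $r$ satisfies
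\[
|r(0)|\le C|\Delta W|^2,\qquad|\dot r|\le C\big(|r|+|\Delta x|^2+|\Delta\bar U|^2\big),
\]
so $|r|\le C|\Delta W|^2$. Hence $\Psi$ is Lipschitz, with a bounded linearization and a quadratic Taylor remainder. As in Appendix~\ref{app:avg}, it follows that for $i\ge1$,
\begin{equation}\label{eq:g}
\Gamma_i(g)\le C\Gamma_i(W),\qquad|(\Lap g)_i|\le CS_i+C\Gamma_i(W).
\end{equation}

The product rule for $\Lap$ gives
\[
S_i\xi_ig_i=(\Lap(\psi g))_i-\psi_i(\Lap g)_i+\sum_kw_{ik}(\psi_i-\psi_k)(g_i-g_k).
\]
Apply $R$. The first term is then at most $C\eta$ by~\eqref{eq:R}. The second is at most $C\eta$ by~\eqref{eq:R}--\eqref{eq:g}. By the Cauchy--Schwarz inequality, the third is at most $|R\Gamma(\psi)|_\infty^{1/2}|R\Gamma(g)|_\infty^{1/2}\le C\sqrt\eta$.

Finally, $E_i-\bar E_i=e_{\mu(i)}(x_i)-e_{\mu(i)}(\bar x_i^{\mu(i)})+\xi_ig_i$ and $U-\bar U=RS(E-\bar E)/X$. Therefore
\[
|U(t)-\bar U(t)|_\infty\le C\max_i|x_i(t)-\bar x_i^{\mu(i)}(t)|+C\sqrt\eta .
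\]
The states agree at $t=0$ and the maps $f_\mu$ are Lipschitz, so Gr\"onwall's inequality gives the claim.
\end{proof}

\end{document}
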